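\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon_{n,r}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Minimax rates for conditional mean dependence measures with distance and Mat\'ern-type kernels from discretely observed H\"older curves}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We observe $n$ independent pairs of curves, without noise, at no more than $r$ freely chosen times per pair. The predictor lies in a H\"older ball of known order $\alpha$, and the H\"older norm of the response has a bounded second moment. The kernel is a scale mixture of Gaussian kernels whose mixing measure has a tail of order $s^{-\beta/2}$. This covers distance, Laplace and Mat\'ern kernels, but not the Gaussian kernel. We prove that the minimax error for the kernel-based conditional mean dependence measure is of exact order $n^{-1/2}+\{r\min(r,\log n)\}^{-\beta(\alpha+1/2)}$. For $\beta<2$, the separation rate for testing conditional mean independence is the same with $n^{-1}$ in place of $n^{-1/2}$. For bounded kernels of this class, the central limit theorem of Manfoumbi Djonguet and Nkiet can be preserved when $r\gg n^{1/(\beta(2\alpha+1))}/\log n$, and no procedure preserves it for all laws when $r$ is of smaller order. A grid common to all curves cannot reach this threshold.

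\bigskip

\noindent\textbf{AMS subject classifications:} 62C20, 62R10, 46E22.

\noindent\textbf{Key words:} Conditional mean independence; Kernel method; Distance covariance; Minimax lower bound; Sampling design; Functional data analysis.

\section{Introduction}

\noindent Whether a predictor $X$ affects the mean of a response $Y$ can be measured without a regression model. The martingale difference divergence of Shao and Zhang (2014) does this through distances between predictors. Lee et al. (2020) gave a functional version of it (FMDD), and Lai et al. (2021) replaced the distance by a kernel to obtain the kernel-based conditional mean dependence measure (KCMD). Manfoumbi Djonguet and Nkiet (2022) proved a central limit theorem for a weighted estimator of KCMD, valid for any bounded kernel. That theorem concerns entire curves. For curves recorded at $r$ points, their Remark 1 recommends the trapezoidal rule on a fine grid. This raises the question of how small $r$ can be when the grid and the quadrature rule are both chosen in the best way.

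The closest work that we know of is that of Dehling et al. (2020) on distance covariance with exponent $\beta\in(0,2)$. For increments with variance $O(|t-s|^{2\alpha})$, they showed that the null limit survives discretization on a common grid if $r\gg n^{1/(\alpha\min(\beta,1))}$. Matsui et al. (2017) had used Poisson observation times to define a distance covariance for processes. Wynne and Duncan (2022) studied kernel two-sample tests applied to reconstructed curves, and Zhu and Wang (2023) described the obstacles to testing homogeneity with sparse designs. For the mean function, the number of points per curve needed for the parametric rate was found by Cai and Yuan (2011). These works do not determine that number for a dependence measure.

We determine it, up to constants, for noise-free $\alpha$-H\"older curves and for a class of radial kernels indexed by a number $\beta>0$, which equals $1$ for FMDD and for the Laplace kernel. The unavoidable error due to discretization is of order
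\begin{equation}\label{eps}
\eps=\big\{r\min(r,\log n)\big\}^{-\theta},\qquad \theta=\beta\left(\alpha+\tfrac12\right).
\end{equation}
The lower bound holds even if the times are chosen sequentially, while the upper bound uses random times drawn in advance. For Lipschitz curves and the Laplace kernel, root-$n$ estimation is possible exactly when $r$ is at least of order $n^{1/3}/\log n$. Any method based on a fixed common grid needs $r$ at least of order $n^{1/2}$. The results extend to distance covariance. For curves in a H\"older ball, its empirical version is recovered with error $o_p(1/n)$, under any law, once $r\gg n^{1/\theta}/\log n$. When $\alpha=1/2$ and $\beta=1$ this reads $r\gg n/\log n$, against $r\gg n^2$ in Dehling et al. (2020), who use a deterministic grid and weaker assumptions on the paths.

The exponent $\alpha+1/2$ is that of randomized quadrature (Bakhvalov, 1959). The logarithm comes from pooling the curves: $r$ points usually miss a bump of width $1/(r\log n)$ on a given curve, but the frequency of curves carrying no such bump can still be estimated. This is a version of the unseen species problem. Our construction combines the Poisson product estimator of an exponential (Wagner, 1987; Beskos et al., 2006) with the smoothing of the Good and Toulmin (1956) series due to Efron and Thisted (1976) and Orlitsky et al. (2016). The Bessel function argument below is taken from the last of these papers. The lower bound uses moment matching (Lepski et al., 1999), with Chebyshev polynomials as in Wu and Yang (2019). The effective size $r\min(r,\log n)$ also appears in the estimation of a population of binomial parameters (Vinayak et al., 2019).

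Section 2 describes the measure and the observation scheme. Section 3 gives the construction and the theorems, which are proved in Section 4.

\section{KCMD and discretely observed curves}

Let $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ be the inner product and norm of $L^2([0,1])$. Fix $\alpha>0$, put $p=\lceil\alpha\rceil$, and define the H\"older norm
\[
|x|_\alpha=\max_{0\le j<p}\Vert x^{(j)}\Vert_\infty+\sup_{s\ne t}\frac{|x^{(p-1)}(s)-x^{(p-1)}(t)|}{|s-t|^{\alpha-p+1}} .
\]
We denote by $\mathcal P$ the set of laws of pairs of curves $(X,Y)$ such that $|X|_\alpha\le1$ almost surely and $\E|Y|_\alpha^2\le1$. Real responses are included as constant curves. For a fixed $\beta>0$, we consider the following conditions on the kernel $K$.

\bigskip

\noindent $(\mathscr C_1):$ $K(x,x')=K_0-\psi(\Vert x-x'\Vert^2)$, where $K_0\in\mathbb R$ and $\psi(v)=\int(1-e^{-sv})\,\rho(ds)$ for a positive measure $\rho$ on $(0,\infty)$ with $\int\min(s,1)\,\rho(ds)<\infty$.

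\medskip

\noindent $(\mathscr C_2):$ There is $C_1<\infty$ such that $\rho([s,\infty))\le C_1s^{-\beta/2}$ for all $s\ge1$.

\medskip

\noindent $(\mathscr C_3):$ There is $c_1>0$ such that $\rho([s,\infty))\ge c_1s^{-\beta/2}$ for all $s\ge1$.

\bigskip

\noindent All three hold for the following kernels:
\begin{itemize}
\item $-\Vert x-x'\Vert^\beta$ with $\beta<2$, where $\rho(ds)\propto s^{-1-\beta/2}ds$;
\item $\exp(-\Vert x-x'\Vert^\beta)$ with $\beta<2$, where $\rho$ is a positive stable law of index $\beta/2$;
\item the Mat\'ern kernel of any order $\beta/2$, where $\rho(ds)\propto s^{-1-\beta/2}e^{-1/(4s)}ds$.
\end{itemize}
The conditions are preserved by rescaling $X$, so any fixed bandwidth and any fixed radius of the H\"older ball are allowed.

Let $(X_i,Y_i)$, $i\ge1$, be independent with law $P\in\mathcal P$, and let $\mu=\E Y$. The quantity of interest is
\begin{equation}\label{kappa}
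\kappa(P)=\E\Big[K(X_1,X_2)\big(\langle Y_1,Y_2\rangle+\langle Y_3,Y_4\rangle-2\langle Y_1,Y_3\rangle\big)\Big],
\end{equation}
which equals $\E[K(X_1,X_2)\langle Y_1-\mu,Y_2-\mu\rangle]$. It is KCMD when $K$ is a bounded reproducing kernel, and FMDD when $K(x,x')=-\Vert x-x'\Vert$. It vanishes under the hypothesis
\[
\mathscr H_0:\ \E(Y|X)=\mu\ \text{ almost surely.}
\]
The estimator of Manfoumbi Djonguet and Nkiet (2022) can be written as
\begin{equation}\label{weighted}
\widehat K_{n,\gamma}=\frac1{n^4}\sum_{i,j,k,l=1}^nK(X_i,X_j)\big(\langle Y_i,Y_j\rangle+\langle Y_k,Y_l\rangle-2w_{i,n}(\gamma)\langle Y_i,Y_k\rangle\big).
\end{equation}
Their assumptions hold under $(\mathscr C_1)$ and the following condition.

\bigskip

\noindent $(\mathscr C_4):$ The measure $\rho$ has finite total mass $K_0$. The weights are positive and uniformly bounded, $\sum_{i=1}^n(w_{i,n}(\gamma)-1)=O(1)$, and $n^{-1}\sum_{i=1}^nw_{i,n}^2(\gamma)\to w^2(\gamma)>1$.

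\bigskip

\noindent Their Theorem 1 then states that
\begin{equation}\label{clt}
\sqrt n\big(\widehat K_{n,\gamma}-\kappa(P)\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\sigma_\gamma^2)
\end{equation}
for an explicit $\sigma_\gamma^2\ge0$. Let $\widehat\sigma_\gamma$ be $2(w^2(\gamma)-1)^{1/2}$ times the empirical standard deviation of the $n$ numbers $n^{-1}\sum_j\langle Y_i,Y_j\rangle K(X_i,X_j)$. The proof of their Theorem 2 shows that $\widehat\sigma_\gamma\to\sigma_\gamma$ in probability under $\mathscr H_0$. Studentization also requires $\sigma_\gamma>0$, which fails under $\mathscr H_0$ when $\mu=0$.

A \emph{design} is a procedure that repeatedly selects a subject $i\le n$ and a time $t$, and records $(X_i(t),Y_i(t))$. Each subject may be selected at most $r$ times. A selection may depend on the earlier records and on auxiliary randomness independent of the sample. The \emph{data} consist of the records and this randomness. We study the minimax error
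\[
\mathcal R_{n,r}=\inf\ \sup_{P\in\mathcal P}\E_P\big|T-\kappa(P)\big|,
\]
where the infimum is over all designs and all functions $T$ of the data. We also study the separation rate $\delta_{n,r}$. It is the infimum of the numbers $\delta>0$ for which some design and test satisfy
\[
\sup_{P\in\mathcal P:\ \mathscr H_0\text{ holds}}\PP_P(\text{reject})+\sup_{P\in\mathcal P:\ \kappa(P)\ge\delta}\PP_P(\text{accept})\le\frac1{10},
\]
with $\sup\emptyset=0$.

Throughout, $n\ge32$ and $r\ge1$. The letters $c,C$ denote positive constants that depend only on $\alpha$, $\beta$ and $K$, and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$, and $\Vert Z\Vert_{L^2}=(\E Z^2)^{1/2}$ for a real random variable $Z$.

\section{Modification of the quadrature and minimax rates}

We first estimate one value of the kernel with a very small bias. Put $m=\lfloor r/(p+12)\rfloor$ and call \emph{nodes} the points $(i-1/2)/(pm)$, $1\le i\le pm$. Split $[0,1]$ into $m$ equal cells. On each cell, let $\I x$ be the polynomial of degree less than $p$ that interpolates $x$ at the $p$ nodes of that cell. By Taylor's formula there is $C_0=C_0(\alpha)>0$ such that
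\begin{equation}\label{interp}
\Vert x-\I x\Vert_\infty\le C_0|x|_\alpha m^{-\alpha}.
\end{equation}
Set
\[
h=2C_0m^{-\alpha},\quad s_0=\frac m{16h^2},\quad L=\max\Big\{1,\frac{\min(m,\log n)}8\Big\},\quad S=s_0L^{2\alpha+1}.
\]
We suppose that $r\ge r_0(\alpha)$, where $r_0(\alpha)$ is large enough to ensure $m\ge8$ and $s_0\ge1$. For smaller $r$, all our estimators are defined to be $0$.

Let $|x|_\alpha,|x'|_\alpha\le1$, and put
\[
u=x-x',\qquad \underline u=\max(|\I u|-h,0),\qquad v_0=\Vert\underline u\Vert^2,\qquad f=u^2-\underline u^2 .
\]
The function $\underline u$ and the number $v_0$ are known from the values at the nodes. Let $\Pi$ be a Poisson process of intensity $m$ on $[0,1]$. We estimate $e^{-s\Vert u\Vert^2}$ by a variable $Z_s$ defined on three ranges of $s$. For $s\le s_0$,
\begin{equation}\label{Zlow}
Z_s=e^{-sv_0}\prod_{t\in\Pi}\Big(1-\frac{sf(t)}m\Big).
\end{equation}
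For $s_0<s\le S$, let $b=(S/s)^{1/(4\alpha+2)}$ and $g=\min(sf/m,L/b)$, let $N_s$ be the number of $t\in\Pi$ with $g(t)>1$, and put
\begin{equation}\label{Zhigh}
Z_s=e^{-sv_0}\,\Gamma_b(N_s)\prod_{t\in\Pi}\big(1-g(t)\big),\qquad \Gamma_b(k)=\int_0^b\frac{z^k}{k!}e^{-z}\,dz .
\end{equation}
For $s>S$, put $Z_s=0$. The estimate of $K(x,x')$ is
\[
\widetilde K(x,x')=K_0-\mathbf 1_{\{|\Pi|\le3m\}}\int(1-Z_s)\,\rho(ds).
\]
For the responses, we take uniform times $U_1,\dots,U_m$, independent of each other and of $\Pi$, and estimate $\langle y,y'\rangle$ by
\[
\widetilde\ell(y,y')=\langle\I y,\I y'\rangle+\frac1m\sum_{k=1}^m\big(yy'-\I y\,\I y'\big)(U_k).
\]
We call $(\Pi,U_1,\dots,U_m)$ a \emph{probe}. The points of $\Pi$ are not used when $|\Pi|>3m$, so a probe costs at most $4m$ observations.

The design is as follows. Let $q=\lfloor n/4\rfloor$. Cut the first $4q$ entries of a uniform random permutation of $\{1,\dots,n\}$ into quadruples $I_1,\dots,I_q$. Independently, draw $q+1$ independent probes, numbered $0,\dots,q$. Every subject is observed at the nodes and on probe $0$. The subjects in $I_j$ are also observed on probe $j$. This uses at most $(p+8)m\le r$ times per subject.

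Given curves $(x_i,y_i)_{i\le n}$, consider a statistic of the form
\begin{equation}\label{T}
T_n=\frac1{n^4}\sum_{I}H_I,\qquad H_I=a_I\,K(x_{i_1},x_{i_2})\,\langle y_{i_k},y_{i_l}\rangle .
\end{equation}
Here $I=(i_1,\dots,i_4)$ runs over $\{1,\dots,n\}^4$, the positions $k\ne l$ in $\{1,2,3,4\}$ are fixed, and the $a_I$ are known numbers in $[-1,1]$. Let $H_I^j$ be obtained from $H_I$ by substituting $\widetilde K$ and $\widetilde\ell$, computed with probe $j$. Let $\mathcal D$ be the set of quadruples with distinct entries. We define
\begin{equation}\label{Ttilde}
\widetilde T_n=\frac1{n^4}\sum_IH_I^0+\frac{|\mathcal D|}{n^4}\cdot\frac1q\sum_{j=1}^q\big(H^j_{I_j}-H^0_{I_j}\big),
\end{equation}
which is a function of the data. The second term is a two-level Monte Carlo correction (see Giles, 2008). It removes most of the error that the common probe causes in the first term.

\begin{thm}\label{upper}
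Assume $(\mathscr C_1)$ and $(\mathscr C_2)$. For all fixed curves with $|x_i|_\alpha\le1$ and $M=n^{-1}\sum_i|y_i|_\alpha^2<\infty$, every statistic of the form \eqref{T} satisfies
\[
\Vert\widetilde T_n-T_n\Vert_{L^2}\le CM\big(\eps+n^{-1/2}r^{-\alpha-1/2}\big),
\]
where the expectation is over the design. If $\beta<2$, the right-hand side is at most $CM(\eps+o(n^{-1}))$, uniformly in $r$.
\end{thm}

\noindent The estimator \eqref{weighted}, its unweighted version, and the U-statistic attached to \eqref{kappa} are linear combinations, with bounded coefficients, of three statistics of the form \eqref{T}. We apply \eqref{Ttilde} to each of the three, and write $\widetilde K_{n,\gamma}$ for the resulting version of \eqref{weighted}.

The next theorem shows that the term $\eps$ cannot be reduced, and that a common grid does worse.

\begin{thm}\label{lower}
Assume $(\mathscr C_1)$ and $(\mathscr C_3)$. In each statement below, $P_0$ and $P_1$ belong to $\mathcal P$, the response is uniform on the constant curves $\pm1$ under both laws, and $X$ and $Y$ are independent under $P_0$.
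\begin{enumerate}
\item[(i)] There are $P_0,P_1$ with $\kappa(P_1)\ge c\,\eps$ such that, for every design, the two laws of the data are within $1/n$ in total variation.
\item[(ii)] Suppose that all subjects are observed at the same $r$ times, drawn independently of the sample. There are $P_0,P_1$ with $\kappa(P_1)\ge c\,r^{-\theta}$ for which the laws of the data are within $1/3$ in total variation. If the times are deterministic, there are $P_0,P_1$ with $\kappa(P_1)\ge c\,r^{-\alpha\beta}$ for which these laws are equal.
\end{enumerate}
\end{thm}

\noindent Together, these results give the minimax rates.

\begin{thm}\label{minimax}
Assume $(\mathscr C_1)$ to $(\mathscr C_3)$. For all $n\ge32$ and $r\ge1$,
\[
\mathcal R_{n,r}\asymp n^{-1/2}+\big\{r\min(r,\log n)\big\}^{-\beta(\alpha+1/2)}.
\]
If $\beta<2$, then also
\[
\delta_{n,r}\asymp n^{-1}+\big\{r\min(r,\log n)\big\}^{-\beta(\alpha+1/2)}.
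\]
\end{thm}

\noindent Estimation therefore keeps the rate available with entire curves if and only if $r$ is at least of order
\[
r_n^*=\frac{n^{1/(\beta(2\alpha+1))}}{\log n}.
\]
For $\beta<2$, testing does so if and only if $r$ is at least of order $n^{2/(\beta(2\alpha+1))}/\log n$.

The limit theorem \eqref{clt} concerns one fixed law, so a minimax bound alone does not rule it out below $r_n^*$. The same threshold nevertheless applies. Let $\widetilde\sigma_\gamma$ be $\widehat\sigma_\gamma$ computed from the curves $(\I X_i,\I Y_i)$.

\begin{thm}\label{normal}
Let $r=r_n$.
\begin{enumerate}
\item[(i)] Assume $(\mathscr C_1)$, $(\mathscr C_2)$, $(\mathscr C_4)$ and $r_n/r_n^*\to\infty$. For every $P\in\mathcal P$,
\[
\sqrt n\big(\widetilde K_{n,\gamma}-\kappa(P)\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\sigma_\gamma^2),
\]
with the same variance as in \eqref{clt}. If $\mathscr H_0$ holds and $\sigma_\gamma>0$, then $\sqrt n\,\widetilde K_{n,\gamma}/\widetilde\sigma_\gamma\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$.
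\item[(ii)] Assume $(\mathscr C_1)$, $(\mathscr C_3)$ and $\liminf r_n/r_n^*=0$. For every sequence of designs and estimators $W_n$, there is a fixed $P\in\mathcal P$ under which $\sqrt n(W_n-\kappa(P))$ is not bounded in probability.
\end{enumerate}
\end{thm}

\noindent Finally, replacing each inner product $\langle Y_i,Y_j\rangle$ in \eqref{kappa} by $K(Y_i,Y_j)$ gives the Hilbert--Schmidt independence criterion. For $K(x,x')=-\Vert x-x'\Vert^\beta$ this is the distance covariance of Dehling et al. (2020).

\begin{thm}\label{dcov}
Make this replacement in \eqref{kappa} and \eqref{T}, require the H\"older norms of both curves to be at most $1$, and let $\mathscr H_0$ be independence. In each probe, replace $(U_1,\dots,U_m)$ by a second independent Poisson process, and use $\widetilde K$ computed from it in place of $\widetilde\ell$. Then Theorem \ref{upper} (with $M=1$), Theorem \ref{lower} and Theorem \ref{minimax} remain true.
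\end{thm}

\noindent\textbf{Remark 1.} The bound of Theorem \ref{upper} is linear in $|K_0|+C_1+\int\min(s,1)\rho(ds)$, as its proof shows. Rescaling a ball of radius $R\ge1$ to the unit ball multiplies this quantity by at most $CR^{2+\beta}$. Suppose now that $|X|_\alpha$ is unbounded but has moments of all orders, as for Brownian motion with $\alpha<1/2$. Then $\PP(\max_{i\le n}|X_i|_\alpha>n^\zeta)\to0$ for every $\zeta>0$. Taking $R=n^\zeta$ with $\zeta$ small, we see that the first conclusion of Theorem \ref{normal}(i) holds whenever $r_n\ge n^{a}$ for some $a>1/(2\theta)$.

\bigskip

\noindent\textbf{Remark 2.} The Gaussian kernel satisfies $(\mathscr C_2)$ for every $\beta$, so Theorem \ref{normal}(i) applies to it when $r_n$ is any positive power of $n$. It does not satisfy $(\mathscr C_3)$, and we claim no optimality for it. For $\beta\ge2$ we prove only the lower bound on $\delta_{n,r}$. The upper bounds require exact measurements at times chosen by the statistician, and their constants are not optimized.

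\section{Proofs}

\subsection{Preliminary lemmas}

\begin{lem}\label{width}
If $|u|_\alpha\le2$ and $|u(t_0)|\ge a>0$ for some $t_0$, then $\int_0^1\min(u^2,a^2)\ge c\,a^{2+1/\alpha}$.
\end{lem}

\noindent\textit{Proof.} Since $a\le2$, there is an interval $J\subset[0,1]$ of length $\lambda=(a/8)^{1/\alpha}$ containing $t_0$. The Taylor polynomial $Q$ of $u$ at $t_0$, of degree less than $p$, satisfies $|u-Q|\le2\lambda^\alpha=a/4$ on $J$. Also $A=\max_J|Q|\ge a$. Markov's inequality for polynomials gives $|Q'|\le2p^2A/\lambda$ on $J$. Hence $|Q|\ge A/2$ on a subinterval of length $\lambda/(4p^2)$, and there $|u|\ge a/4$. \qed

\begin{lem}\label{pair}
Assume $(\mathscr C_1)$ and $(\mathscr C_2)$. If $|x|_\alpha,|x'|_\alpha\le1$, then
\begin{align}
\big|\E\widetilde K(x,x')-K(x,x')\big|&\le C(mL)^{-\theta},\label{bias}\\
\big\Vert\widetilde K(x,x')-K(x,x')\big\Vert_{L^2}&\le C\big(e^Lm^{-\theta}+m^{-\alpha-1/2}\big).\label{rms}
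\end{align}
\end{lem}

\noindent\textit{Proof.} Put $v=\Vert u\Vert^2\le4$. Note that $s_0\asymp m^{2\alpha+1}$ and $S\asymp(mL)^{2\alpha+1}$, so that
\[
s_0^{-\beta/2}\asymp m^{-\theta},\qquad S^{-\beta/2}\asymp(mL)^{-\theta}.
\]
By \eqref{interp}, $\Vert u-\I u\Vert_\infty\le h$. Thus $0\le\underline u\le|u|\le\underline u+2h$, and
\begin{equation}\label{f}
0\le f\le4h|u|,\qquad v_0+\int f=v,\qquad \int f^2\le\frac{mv}{s_0}.
\end{equation}
We use the identity $\E\prod_{t\in\Pi}F(t)=\exp\{m\int(F-1)\}$, valid for every bounded measurable real function $F$.

\medskip

\noindent\emph{Step 1: $s\le s_0$.} By \eqref{Zlow} and \eqref{f}, $\E Z_s=e^{-sv}$ and
\[
\E Z_s^2=\exp\Big(-2sv+\frac{s^2}m\int f^2\Big)\le\exp\Big(-2sv+\frac s{s_0}\,sv\Big).
\]
Since $e^z-1\le ze^z$, it follows that $\mathrm{Var}(Z_s)\le(s/s_0)\,sv\,e^{-sv}$.

We integrate the standard deviation against $\rho$. The range $s<1$ contributes at most $Cs_0^{-1/2}$, by $(\mathscr C_1)$. For $1\le2^j\le s_0$, condition $(\mathscr C_2)$ bounds the contribution of $[2^j,2^{j+1})$ by
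\[
C\,s_0^{-1/2}2^{j(1-\beta)/2}\,(2^jv)^{1/2}e^{-2^jv/2}.
\]
Here $s_0^{-1/2}2^{j(1-\beta)/2}\le\max(s_0^{-1/2},s_0^{-\beta/2})$, and $\sum_j(2^jv)^{1/2}e^{-2^jv/2}$ is bounded uniformly in $v$. Therefore
\begin{equation}\label{step1}
\int_{(0,s_0]}\Vert Z_s-e^{-sv}\Vert_{L^2}\,\rho(ds)\le C\big(m^{-\alpha-1/2}+m^{-\theta}\big).
\end{equation}

\noindent\emph{Step 2: $s_0<s\le S$.} Here $b\ge1$. Let $A=\{g>1\}$. We have $|1-g|\le1$ outside $A$, $|1-g|\le L/b$ on $A$, and $\Gamma_b(k)\le b^k/k!$. Hence
\begin{equation}\label{size}
|Z_s|\le L^{N_s}/N_s!\le e^L .
\end{equation}
Put $\Lambda=sv_0+m\int g$ and $y=m\int_A(g-1)$, so that $0\le y\le\Lambda\le sv$. The restrictions of $\Pi$ to $A$ and to its complement are independent. Conditioning on $N_s$ in \eqref{Zhigh} gives
\[
\E Z_s=e^{-(\Lambda-y)}\sum_{k\ge0}\Gamma_b(k)\frac{(-y)^k}{k!}=e^{-(\Lambda-y)}\int_0^be^{-z}J_0\big(2\sqrt{yz}\big)\,dz,
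\]
where $J_0(2\sqrt z)=\sum_k(-z)^k/(k!)^2$ is the Bessel function. Termwise integration shows that the same integral over $(0,\infty)$ equals $e^{-y}$. Since $|J_0|\le1$ on the real line,
\begin{equation}\label{bessel}
|\E Z_s-e^{-\Lambda}|\le e^{-b}.
\end{equation}

If $g=sf/m$ everywhere, then $\Lambda=sv$. Otherwise, put $a^2=mL/(bs)$ with $a>0$. At some point we have $u^2\ge f>a^2$, and Lemma \ref{width} yields
\begin{align*}
\Lambda=s\int\big(\underline u^2+\min(f,a^2)\big)&\ge s\int\min(u^2,a^2)\\
&\ge c\,s\,a^{2+1/\alpha}=c\Big(\frac{(mL/b)^{2\alpha+1}}s\Big)^{1/(2\alpha)}.
\end{align*}
As $s=Sb^{-(4\alpha+2)}$ and $S\asymp(mL)^{2\alpha+1}$, this gives $\Lambda\ge c\,b^{1+1/(2\alpha)}\ge cb$. In both cases $0\le e^{-\Lambda}-e^{-sv}\le e^{-cb}$. Together with \eqref{bessel}, we obtain
\[
|\E Z_s-e^{-sv}|\le Cb^{-(4\alpha+2)\beta}=C(s/S)^\beta .
\]
Splitting dyadically and using $(\mathscr C_2)$,
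\begin{equation}\label{step2}
\int_{(s_0,S]}|\E Z_s-e^{-sv}|\,\rho(ds)\le C\sum_{j:\,1\le2^j\le S}(2^j/S)^\beta2^{-j\beta/2}\le CS^{-\beta/2}.
\end{equation}

\noindent\emph{Step 3: conclusion.} Let $\psi^*=\int(1-Z_s)\rho(ds)$. By \eqref{size}, $|Z_s-e^{-sv}|\le2e^L$ for all $s>s_0$, and $\rho((s_0,\infty))\le Cm^{-\theta}$. With \eqref{step1} and Minkowski's inequality, this gives
\[
\Vert\psi^*-\psi(v)\Vert_{L^2}\le C\big(e^Lm^{-\theta}+m^{-\alpha-1/2}\big).
\]
The same bounds justify exchanging $\E$ and the integral in $s$. The range $s\le s_0$ contributes no bias, and the range $s>S$ contributes at most $\rho((S,\infty))\le CS^{-\beta/2}$. By \eqref{step2}, $|\E\psi^*-\psi(v)|\le C(mL)^{-\theta}$.

Finally, $\PP(|\Pi|>3m)\le e^{(e-1)m-3m}\le e^{-m}$. Multiplying $\psi^*$ by $\mathbf 1_{\{|\Pi|\le3m\}}$ therefore increases its $L^2$ error by at most $\psi(4)e^{-m/2}$. It changes its mean by at most $\Vert\psi^*\Vert_{L^2}e^{-m/2}\le Ce^{L-m/2}$. Since $L\le m/8$, both amounts are at most $C(mL)^{-\theta}$. \qed

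\begin{lem}\label{groups}
For a function $F:\mathcal D\to\mathbb R$, write $\overline F$ for its average over $\mathcal D$. Then
\[
\E\Big(\frac1q\sum_{j=1}^qF(I_j)-\overline F\Big)^2\le\frac Cn\,\overline{F^2}.
\]
\end{lem}

\noindent\textit{Proof.} We may assume $\overline F=0$. Let $I,I'$ be independent and uniform on $\mathcal D$, and let $B$ be the event that they share an entry. Its conditional probability given either quadruple is a constant $\varpi\le16/n\le1/2$. The pair $(I_1,I_2)$ has the law of $(I,I')$ given $B^c$. Since $\E F(I)F(I')=0$,
\[
|\E F(I_1)F(I_2)|=\frac{|\E[F(I)F(I')\mathbf 1_B]|}{1-\varpi}\le\frac{\varpi}{1-\varpi}\,\overline{F^2}\le\frac{32}n\,\overline{F^2}.
\]
Expanding the square gives the bound $(1/q+32/n)\overline{F^2}$. \qed

\subsection{Proof of Theorem \ref{upper}}

If $r<r_0(\alpha)$, then $\eps\ge c$ and $|T_n|\le CM$, so the bound is immediate. Let $r\ge r_0(\alpha)$.

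The estimator $\widetilde\ell(y,y')$ is unbiased. By \eqref{interp}, its standard deviation is at most $C|y|_\alpha|y'|_\alpha m^{-\alpha-1/2}$. It is independent of $\widetilde K$. For a fixed quadruple $I$, put
\[
e_I=|y_{i_k}|_\alpha|y_{i_l}|_\alpha,\qquad D_I^j=H_I^j-\E H_I^j,\qquad \tau=e^{2L}m^{-\theta}+m^{-\alpha-1/2}.
\]
Lemma \ref{pair} and independence give
\begin{equation}\label{HI}
|\E H_I^j-H_I|\le Ce_I(mL)^{-\theta},\qquad \Vert D_I^j\Vert_{L^2}\le Ce_I\tau .
\end{equation}
Since $k\ne l$, we have $n^{-4}\sum_Ie_I^2=M^2$. Also $1-6/n\le|\mathcal D|/n^4\le1$. As $\E H_I^j$ does not depend on $j$, we can write $\widetilde T_n-T_n=A_1+A_2+A_3+A_4$, where
\begin{align*}
A_1&=\frac1{n^4}\sum_I(\E H_I^0-H_I), &
A_3&=\frac{|\mathcal D|}{n^4}\Big(\frac1{|\mathcal D|}\sum_{I\in\mathcal D}D_I^0-\frac1q\sum_{j=1}^qD^0_{I_j}\Big),\\
A_2&=\frac1{n^4}\sum_{I\notin\mathcal D}D_I^0, &
A_4&=\frac{|\mathcal D|}{n^4}\cdot\frac1q\sum_{j=1}^qD^j_{I_j}.
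\end{align*}
By \eqref{HI} and the Cauchy--Schwarz inequality,
\[
|A_1|\le CM(mL)^{-\theta},\qquad \Vert A_2\Vert_{L^2}\le CM\tau(6/n)^{1/2}.
\]
Lemma \ref{groups}, applied conditionally on probe $0$, gives $\E A_3^2\le CM^2\tau^2/n$. Given the permutation, the terms of $A_4$ are independent and centered, so $\E A_4^2\le CM^2\tau^2/q$. Hence
\[
\Vert\widetilde T_n-T_n\Vert_{L^2}\le CM\big((mL)^{-\theta}+n^{-1/2}\tau\big).
\]
Now $m\asymp r$, $L\asymp\min(r,\log n)$, and $n^{-1/2}e^{2L}\le e^2n^{-1/4}\le CL^{-\theta}$. This proves the first assertion.

For the second, if $\beta\le1$ then $n^{-1/2}r^{-\alpha-1/2}\le n^{-1/2}r^{-\theta}\le C\eps$. If $1<\beta<2$, Young's inequality gives
\begin{align*}
n^{-1/2}r^{-\alpha-1/2}&\le\eps^{1/\beta}\,n^{-1/2}(\log n)^{\alpha+1/2}\\
&\le\eps+\big(n^{-1/2}(\log n)^{\alpha+1/2}\big)^{\beta/(\beta-1)}.
\end{align*}
The last term is $o(n^{-1})$ because $\beta/(\beta-1)>2$. \qed

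\subsection{Proof of Theorem \ref{lower}}

Let $\varphi\ne0$ be a smooth function with compact support in $(0,1)$. For an integer $N\ge1$ and $\xi\in\{0,1\}^N$, put
\[
x_\xi(t)=N^{-\alpha}\sum_{j=1}^N\xi_j\,\varphi(Nt-j+1).
\]
The $j$th term is supported in the cell $((j-1)/N,j/N)$. Multiplying $\varphi$ by a small constant depending only on $\alpha$, we may assume that $\Vert\varphi\Vert\le1$ and that $|x_\xi|_\alpha\le1$ for all $N$ and $\xi$. We have $\Vert x_\xi\Vert^2=\eta\sum_j\xi_j$, where $\eta=\Vert\varphi\Vert^2N^{-2\alpha-1}\le1$.

Given two laws $Q_0,Q_1$ on these curves, we define $P_0$ and $P_1$ as follows. Under both, $Y$ is uniform on $\pm1$. Under $P_0$, the predictor has law $Q_0$ whatever the value of $Y$. Under $P_1$, it has law $Q_1$ if $Y=1$ and law $Q_0$ if $Y=-1$. The signed measure $\Delta=Q_1-Q_0$ has total mass zero, so
\begin{align}
\kappa(P_1)&=\frac14\int\Big(\iint e^{-s\Vert x-x'\Vert^2}\Delta(dx)\Delta(dx')\Big)\rho(ds)\nonumber\\
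&\ge\frac14\int\Big(\int e^{-s\Vert x\Vert^2}\Delta(dx)\Big)^2\rho(ds).\label{cs}
\end{align}
The second line is the Cauchy--Schwarz inequality for the positive definite Gaussian kernel, applied to $\Delta$ and the point mass at the zero curve.

\medskip

\noindent\emph{Proof of (i).} Put
\[
d=\max\{2,\min(r,\lceil2\log n\rceil)\},\qquad \bar z=\frac d{15r}\le1,\qquad N=75rd .
\]

\noindent\emph{Step 1: two laws with the same first $d$ moments.} Let $V$ be the Chebyshev polynomial of degree $d$, transported affinely from $[-1,1]$ to $[d^{-2},1]$. It takes the values $\pm1$ alternately at points $z_0<\dots<z_d$ of this interval. For every polynomial $F$ of degree at most $d$, Lagrange's formula gives
\[
F(0)=\sum_{j=0}^dl_jF(z_j),\qquad l_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.
\]
The sign of $l_j$ is $(-1)^j$. With $\omega=(d^2+1)/(d^2-1)$, it follows that
\[
\sum_j|l_j|=|V(0)|\le\big(\omega+\sqrt{\omega^2-1}\big)^d=\Big(\frac{d+1}{d-1}\Big)^d\le9 .
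\]
Consider the signed measure with mass $1$ at $0$ and mass $-l_j$ at $\bar zz_j$. It annihilates polynomials of degree at most $d$. Its positive and negative parts therefore have the same mass, which is at most $5$. Normalize them to probability measures $\pi_1$ and $\pi_0$, respectively. These are supported in $[0,\bar z]$, have the same moments up to order $d$, and satisfy
\[
\pi_1(\{0\})\ge1/5,\qquad \pi_0\big([\bar zd^{-2},\bar z]\big)=1 .
\]
Let $Q_i$ be the law of $x_\xi$ when $z$ is drawn from $\pi_i$ and, given $z$, the $\xi_j$ are independent Bernoulli$(z)$ variables.

\medskip

\noindent\emph{Step 2: separation.} For every $s$ we have $\int e^{-s\Vert x\Vert^2}dQ_1\ge1/5$. For $s\ge1/\eta$ we have $1-e^{-s\eta}\ge1/2$, and so
\[
\int e^{-s\Vert x\Vert^2}dQ_0=\int\big(1-z(1-e^{-s\eta})\big)^N\pi_0(dz)\le\exp\Big(-\frac{N\bar z}{2d^2}\Big)=e^{-5/2}<\frac1{10}.
\]
By \eqref{cs} and $(\mathscr C_3)$,
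\[
\kappa(P_1)\ge\frac1{400}\,\rho([1/\eta,\infty))\ge cN^{-\theta}\ge c\,\eps .
\]

\noindent\emph{Step 3: the data cannot separate the two laws.} Let $z^{(i)}$ be the Bernoulli parameter of subject $i$. Suppose that for each $i$ we are given $Y_i$ and a list of $r$ conditionally independent Bernoulli$(z^{(i)})$ bits. Any design can be simulated from this information. When it visits a new cell of curve $i$, use the next unused bit of list $i$ as the coefficient of that cell. When it returns to a cell, use the same bit again.

In the actual experiment, given all the $(Y_i,z^{(i)})$, the auxiliary randomness and the earlier records, the coefficient of an unvisited cell of curve $i$ is Bernoulli$(z^{(i)})$. The simulated data therefore have the correct law, and the simulation rule is the same under $P_0$ and $P_1$. Hence the total variation distance between the laws of the data is at most $n\,\mathrm{TV}(B_0,B_1)$, where $B_i$ is the law of $r$ such bits when $z\sim\pi_i$.

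A function $F:\{0,1\}^r\to[0,1]$ is a multilinear polynomial. By inclusion and exclusion, each of its coefficients of degree $j$ is at most $2^j$ in absolute value. Its expectation given $z$ is thus $\sum_{j=0}^rf_jz^j$ with $|f_j|\le\binom rj2^j$. The terms with $j\le d$ have the same integral under $\pi_0$ and $\pi_1$. If $d\ge r$, this shows that $B_0=B_1$. Otherwise $d\ge2\log n$, and since $2e^2<15$,
\[
\mathrm{TV}(B_0,B_1)\le\sum_{j>d}\binom rj(2\bar z)^j\le\sum_{j>d}\Big(\frac{2er\bar z}j\Big)^j\le\sum_{j>d}e^{-j}\le e^{-d}\le n^{-2}.
\]
This proves (i).

\medskip

\noindent\emph{Proof of (ii).} Take $N=3r$, and let $Q_0$ and $Q_1$ be the point masses at $0$ and at some $x_\xi\ne0$. Restricting \eqref{cs} to $s\ge\Vert x_\xi\Vert^{-2}\ge1$ gives $\kappa(P_1)\ge c\Vert x_\xi\Vert^\beta$.

For random common times, some cell is visited with probability at most $1/3$. Let $\xi$ indicate that cell. The data under the two laws can be coupled to agree unless it is visited, and $\Vert x_\xi\Vert^\beta=\eta^{\beta/2}\ge cr^{-\theta}$.

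For deterministic times, let $\xi$ indicate all the unvisited cells, of which there are at least $2r$. The data then have the same law under $P_0$ and $P_1$, and $\Vert x_\xi\Vert^\beta\ge(2r\eta)^{\beta/2}\ge cr^{-\alpha\beta}$. \qed

\subsection{Proof of Theorem \ref{minimax}}

\noindent\emph{Upper bounds.} With $k_s(x,x')=e^{-s\Vert x-x'\Vert^2}$, consider the kernel
\begin{multline*}
\psi(\Vert x\Vert^2)+\psi(\Vert x'\Vert^2)-\psi(\Vert x-x'\Vert^2)\\
=\int\big(k_s(x,x')-k_s(x,0)-k_s(0,x')+1\big)\rho(ds).
\end{multline*}
It is positive semidefinite and continuous, and it is bounded on the H\"older ball. Let $\phi$ be its feature map. This kernel differs from $K$ by a function of the form $F(x)+F(x')$, which does not affect \eqref{kappa}. Let $\widehat\kappa_n$ be \eqref{weighted} with all weights equal to $1$. Then $\kappa(P)=\Vert\Sigma\Vert_{\rm HS}^2$ and $\widehat\kappa_n=\Vert\widehat\Sigma\Vert_{\rm HS}^2$, where $\Vert\cdot\Vert_{\rm HS}$ is the Hilbert--Schmidt norm, $\Sigma=\E[(Y-\mu)\otimes\phi(X)]$, and
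\[
\widehat\Sigma=\frac1n\sum_i(Y_i-\mu)\otimes\phi(X_i)-(\overline Y_n-\mu)\otimes\frac1n\sum_i\phi(X_i).
\]
Since $\phi$ is bounded and $\E\Vert Y\Vert^2\le1$, we have $\kappa(P)\le C$ and $\E\Vert\widehat\Sigma-\Sigma\Vert_{\rm HS}^2\le C/n$.

Let $\widetilde\kappa_n$ be the version of $\widehat\kappa_n$ given by \eqref{Ttilde}. We apply Theorem \ref{upper} conditionally on the sample and use $\E M\le1$. For all $P\in\mathcal P$, this gives
\begin{equation}\label{local}
\E|\widetilde\kappa_n-\kappa(P)|\le C\Big(\sqrt{\kappa(P)/n}+n^{-1}+\eps+n^{-1/2}r^{-\alpha-1/2}\Big).
\end{equation}
The upper bound on $\mathcal R_{n,r}$ follows.

If $\beta<2$, the last term of \eqref{local} can be omitted, by the second assertion of Theorem \ref{upper}. Put $\delta=A(n^{-1}+\eps)$ and reject when $\widetilde\kappa_n>\delta/2$. By Markov's inequality, the probability of rejection under $\mathscr H_0$ is at most $C/A$. If $\kappa(P)\ge\delta$, acceptance implies $|\widetilde\kappa_n-\kappa(P)|\ge\kappa(P)/2$, which has probability at most $C(A^{-1/2}+A^{-1})$. A large constant $A$ gives the upper bound on $\delta_{n,r}$.

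\medskip

\noindent\emph{Lower bounds.} Suppose that the laws of the data under $P$ and $P'$ are within $1/3$ in total variation. Then every estimator has mean absolute error at least $|\kappa(P)-\kappa(P')|/3$ under one of them, and the two error probabilities of every test between them sum to at least $2/3$. Theorem \ref{lower}(i) therefore gives $\mathcal R_{n,r}\ge c\,\eps$ and $\delta_{n,r}\ge c\,\eps$.

For the remaining terms, let $G_t$ be the law under which $X$ and $Y$ are constant curves, equal to $(x,y)\in\{\pm1\}^2$ with probability $(1+txy)/4$. On these curves,
\begin{equation}\label{binary}
K(x,x')=K_0-\tfrac12\psi(4)+\tfrac12\psi(4)\,xx',
\end{equation}
so $\kappa(G_t)=\psi(4)t^2/2$, and $\psi(4)>0$. Take $t_0\in\{0,1/2\}$ and $t=t_0+1/(4\sqrt n)$. The Kullback--Leibler divergence of $G_t^{\otimes n}$ from $G_{t_0}^{\otimes n}$ is at most $n(t-t_0)^2/(1-t_0^2)\le1/12$. By Pinsker's inequality, their total variation distance is less than $1/3$. The choice $t_0=1/2$ gives $\mathcal R_{n,r}\ge cn^{-1/2}$, and the choice $t_0=0$ gives $\delta_{n,r}\ge c/n$. \qed

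\subsection{Proof of Theorem \ref{normal}}

By \eqref{eps}, $\sqrt n\,\varepsilon_{n,r_n}\ge(r_n^*/r_n)^\theta$, with equality when $r_n\ge\log n$.

\medskip

\noindent\emph{Proof of (i).} Here $r_n\to\infty$ and $\sqrt n\,\varepsilon_{n,r_n}\to0$. Theorem \ref{upper} gives $\sqrt n\,\E|\widetilde K_{n,\gamma}-\widehat K_{n,\gamma}|\to0$, so the first claim follows from \eqref{clt}.

By \eqref{interp} and the uniform continuity of $\psi$ on bounded sets, there is a deterministic sequence $b_n\to0$ such that, for all $i$ and $j$,
\[
\big|\langle\I Y_i,\I Y_j\rangle K(\I X_i,\I X_j)-\langle Y_i,Y_j\rangle K(X_i,X_j)\big|\le b_n|Y_i|_\alpha|Y_j|_\alpha .
\]
The empirical standard deviation is a seminorm bounded by the root mean square. Hence
\[
|\widetilde\sigma_\gamma-\widehat\sigma_\gamma|\le2(w^2(\gamma)-1)^{1/2}\,b_n\,\frac1n\sum_i|Y_i|_\alpha^2=o_p(1).
\]
Slutsky's theorem gives the second claim.

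\medskip

\noindent\emph{Proof of (ii).} Here $\limsup\sqrt n\,\varepsilon_{n,r_n}=\infty$. We use the category argument of the uniform boundedness principle. Let $\mathcal P'$ be the set of laws in $\mathcal P$ under which $Y$ is uniform on $\pm1$. It is convex, and complete in total variation. On this set,
\[
\kappa(P)=\iint K\,d\nu_P\,d\nu_P,\qquad \nu_P(B)=\E_P[Y\mathbf 1_B(X)],
\]
so $\kappa$ is continuous. For each positive integer $A$, let
\[
\mathcal F_A=\Big\{P\in\mathcal P':\ \PP_P\big(\sqrt n\,|W_n-\kappa(P)|\le A\big)\ge\tfrac34\ \text{ for all }n\ge32\Big\}.
\]
For fixed $n$, the law of $W_n-\kappa(P)$ under $P$ is weakly continuous in $P$. By the portmanteau theorem, $\mathcal F_A$ is closed.

Suppose that (ii) is false. Then the sets $\mathcal F_A$ cover $\mathcal P'$. By Baire's theorem, one of them contains a closed ball of $\mathcal P'$, with center $P^*$ and radius $t\in(0,1)$. For each $n$, take $P_0,P_1$ from Theorem \ref{lower}(i). Let $P_{-1}$ be the image of $P_1$ under $Y\mapsto-Y$, a map that leaves $P_0$ unchanged. The three laws
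\[
P^{(j)}=(1-t)P^*+tP_j,\qquad j=-1,0,1,
\]
belong to $\mathcal F_A$. Since $\nu_{P_j}=j\,\nu_{P_1}$,
\begin{equation}\label{second}
\kappa(P^{(1)})+\kappa(P^{(-1)})-2\kappa(P^{(0)})=2t^2\kappa(P_1)\ge c\,t^2\varepsilon_{n,r_n}.
\end{equation}

A sample from $P^{(j)}$ is obtained from a sample from $P_j$ by replacing each subject, independently with probability $1-t$, by a draw from $P^*$. This step can be included in the auxiliary randomness of a design. By Theorem \ref{lower}(i), the laws of the data under $P^{(1)}$ and $P^{(-1)}$ are each within $1/n$ of their law under $P^{(0)}$.

Under $P^{(0)}$, the three events $\{\sqrt n\,|W_n-\kappa(P^{(j)})|\le A\}$ therefore hold together with probability at least $1/4-2/n>0$. It follows that the left-hand side of \eqref{second} is at most $4A/\sqrt n$. Thus $\sqrt n\,\varepsilon_{n,r_n}$ is bounded, a contradiction. \qed

\subsection{Proof of Theorem \ref{dcov}}

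A probe now costs at most $6m$ observations, so each subject is observed at most $(p+12)m\le r$ times. Each $H_I^j$ is $a_I$ times a product of two independent estimators satisfying \eqref{bias} and \eqref{rms}, whose targets are bounded. Its bias is at most $C(mL)^{-\theta}$. If $\tau_1=e^Lm^{-\theta}+m^{-\alpha-1/2}$, its $L^2$ error is at most $C(\tau_1+\tau_1^2)\le C\tau$. Thus \eqref{HI} holds with $e_I=1$, and the rest of the proof of Theorem \ref{upper} is unchanged.

The upper bounds of Theorem \ref{minimax} follow as before, with the bounded variable $\phi(Y)$ in place of $Y$ in $\Sigma$ and $\widehat\Sigma$.

In all the laws used for the lower bounds, $Y$ takes the values $\pm1$, and $X$ and $Y$ are independent under the null law. By \eqref{binary}, the new measure equals $\psi(4)/2$ times the old one on these laws. The lower bounds therefore carry over. \qed

\end{document}
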